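\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hell}{\mathrm{Hell}}

\title{A Short Proof of Well-Posedness for Bayesian Level-Set Estimation
of Two Piecewise Constant Coefficients in an Elliptic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Strauss and Khan proved well-posedness of the Bayesian level-set
problem of recovering two piecewise constant coefficients of an elliptic
equation, with known positive values, from finitely many boundary measurements
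with non-degenerate Gaussian noise. We give a short, self-contained proof of
their theorem. Dirichlet's principle shows that the forward map is both
measurable and bounded, and one quadratic inequality then gives stability of the
posterior in the Hellinger distance. We need no continuity of the forward map,
no information on the measure of level sets, and no quantitative estimate of the
normalizing factor. The conclusion is also stronger: it holds for every Borel
prior on pairs of continuous level-set functions, and the Lipschitz estimate is
global in the data, with an explicit constant independent of the prior.
\end{abstract}

\noindent\textbf{AMS classification:} 62F15, 35R30, 35J20.

\section{Introduction}
This article concerns the well-posedness of a Bayesian inverse problem with two
unknown coefficients, which originates in Diffuse Optical Tomography (DOT). Our
aim is to simplify the proof of the main theorem of Abhishek, Strauss and Khan
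\cite[Theorem 5.2]{ASK}. We first describe the problem and that theorem, and then
explain which steps of the known argument can be removed.

\subsection{A joint coefficient-identification problem}
The unknowns are the diffusion coefficient $a$ and the absorption coefficient
$b$ in
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)+bu=0\quad\text{in }\Omega.
\end{equation}
Fluxes are applied through finitely many boundary elements, and the resulting
Robin data are recorded with additive, non-degenerate Gaussian noise. Each
coefficient takes finitely many known positive values. The regions on which these
values are taken are unknown, and are described by thresholding two continuous
functions $u_1$ and $u_2$.

\subsection{Non-Parametric Bayesian Approach}
In the framework of \cite{Stuart}, one places a prior $\mu^0$ on $(u_1,u_2)$ and
seeks the conditional law $\mu^y$ given the data $y$. For independent
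non-degenerate Gaussian priors, the theorem of \cite{ASK} says that $\mu^y$
exists, that it is given by Bayes' formula, and that
\begin{equation}\label{eq:local}
|\mu^y-\mu^{y'}|_{\Hell}\le C(\rho)\,|y-y'|_\Gamma
\qquad\text{whenever } |y|_\Gamma,|y'|_\Gamma<\rho,
\end{equation}
where $|\cdot|_\Gamma$ is the norm defined by the noise covariance.

The main obstacle is that thresholding is discontinuous, so that measurability of
the likelihood needs proof. Following \cite{ILS,DS}, the argument in \cite{ASK}
rests on four facts:
\begin{enumerate}
\item the solution of the PDE is continuous under convergence in measure of the
coefficients, given uniform positive bounds;
\item thresholding is continuous, in measure, at functions whose threshold level
sets are Lebesgue null;
\item those level sets are almost surely null under the Gaussian prior;
\item an almost surely continuous function is measurable for the completed
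measure.
\end{enumerate}
To obtain \eqref{eq:local}, the Hellinger integral is then split into a change of
likelihood and a change of normalizing factor. These are estimated separately,
using a lower bound for the normalizing factor.

Our proof uses none of these steps. By Dirichlet's principle, the quadratic form
of the measurement matrix is a countable supremum of affine, non-increasing
functionals of $(a,b)$. This single formula gives measurability and boundedness.
Next, the logarithm of $d\mu^{y'}/d\mu^y$ is an affine function of the noise-free
data. Its oscillation is therefore at most $D|y-y'|_\Gamma$, where $D$ is the
diameter of the set of noise-free data, and the normalizing factors have no effect
on an oscillation. This leads to \eqref{eq:local} with $C=D/(4\sqrt2)$, for all
$\rho$ and all Borel priors; see Theorem \ref{thm:main}.

\subsection{Related Research}
The model of \cite{ASK} is motivated by Harrach's uniqueness theorem for DOT
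\cite{Har09} and is patterned on the complete electrode model \cite{SCI}. The
approach to level-set inversion through almost sure continuity is due to Iglesias,
Lu and Stuart \cite{ILS}. It was applied to impedance tomography by Dunlop and
Stuart \cite{DS}, and recently to the wave equation in \cite{YPZW}.

The abstract theory has been simplified several times. Latz \cite{Latz} showed
that, for finite-dimensional non-degenerate Gaussian noise, measurability of the
forward map suffices for continuous dependence on the data. Sprungk
\cite[Theorem 5 and Proposition 6]{Sprungk} obtained local Lipschitz estimates for
square integrable potentials, by the splitting described above. Dolera and Mainini
\cite{DM} studied moduli of continuity of posteriors, including those of
exponential models. The elementary treatment of Gimperlein and Oberguggenberger
\cite{GO} assumes a continuous forward map. Such general results leave
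measurability to be checked in each problem. The shortest earlier route to
\eqref{eq:local} that we know combines facts 1--4 and a bound on the forward map
with the estimates of \cite{Sprungk}.

The tools we use are classical. A minimization principle for the complete
electrode model appears in \cite[Appendix A]{NTV}, and monotonicity and convexity
of symmetric measurement matrices are discussed in \cite{Har21}. It is customary
in stochastic homogenization to generate a $\sigma$-algebra on coefficients by
integrals, and to treat extremal energies as random variables; see \cite{AKM}. The
inequality in our stability proof is the reverse Cauchy--Schwarz inequality of
P\'olya--Szeg\H{o} and Kantorovich, and we prove it by the quadratic device of Diaz
and Metcalf \cite{DiMe}. For other bounds on divergences in terms of the range of
a likelihood ratio, see \cite{Binette,CF}. Our contribution is to use these tools
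in place of the continuity theory and the splitting argument. The proofs below
assume only the trace inequality, separability of $H^1(\Omega)$ and
$C(\bar\Omega)$, the Riesz representation theorem, and basic measure theory up to
Fubini's theorem.

\subsection{Organization}
Section \ref{sec:model} sets up the problem. Section \ref{sec:prelim} treats the
forward map and Section \ref{sec:prior} the level-set prior. The main theorem is
proved in Section \ref{sec:post}, and Section \ref{sec:concl} concludes. The
remarks are not used in the proof.

\section{Mathematical formulation of the problem}\label{sec:model}
Let $\Omega\subset\Rb^2$ be a bounded Lipschitz domain, and let
$O_1,\dots,O_L\subset\partial\Omega$ be disjoint boundary elements of surface
measure $|O_l|>0$. The admissible class $\Ac(\Omega)$ consists of the measurable
functions $f$ on $\Omega$ with $0<\inf f\le\sup f<\infty$ that are constant on each
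of finitely many disjoint open sets whose closures cover $\bar\Omega$. We equip
$\Ac(\Omega)$ with the $\sigma$-algebra generated by the functionals
\begin{equation}\label{eq:sigma}
f\mapsto\int_\Omega fg\,dx,\qquad g\in L^1(\Omega).
\end{equation}

Given $a,b\in\Ac(\Omega)$ and a flux pattern $F\in\Rb^L$, the forward problem is to
find $u$ and $U\in\Rb^L$ satisfying \eqref{eq:pde} and
\[
u+2a\frac{\partial u}{\partial\nu}=U_l\ \text{ on }O_l,\qquad
a\frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega\setminus\bigcup_lO_l,
\qquad -\int_{O_l}a\frac{\partial u}{\partial\nu}\,dS=F_l .
\]
As in \cite{ASK}, this is understood in the weak sense. On the separable Hilbert
space $\Hb=H^1(\Omega)\oplus\Rb^L$ put
\[
B_{a,b}((u,U),(v,V))=\int_\Omega(a\nabla u\cdot\nabla v+buv)\,dx
+\frac12\sum_{l=1}^L\int_{O_l}(u-U_l)(v-V_l)\,dS .
\]
A solution is a pair $(u,U)\in\Hb$ such that
\begin{equation}\label{eq:weak}
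B_{a,b}((u,U),(v,V))=-F\cdot V\qquad\text{for all }(v,V)\in\Hb .
\end{equation}
The test pairs $(v,0)$ express the PDE and the first two boundary conditions, and
the pairs $(0,V)$ express the third. Unique solvability is part of Lemma
\ref{lem:dir} below.

Fix flux patterns $F^{(1)},\dots,F^{(J)}$, and let
$\Gc(a,b)=(U^{(1)},\dots,U^{(J)})\in\Rb^{LJ}$ collect the corresponding Robin data.
We observe
\begin{equation}\label{eq:data}
y=\Gc(a,b)+\eta,\qquad \eta\sim N(0,\Gamma),
\end{equation}
where $\Gamma$ is positive definite and $\eta$ is independent of the unknowns. We
write $\langle y,z\rangle_\Gamma=y\cdot\Gamma^{-1}z$ and
$|y|_\Gamma^2=\langle y,y\rangle_\Gamma$.

\begin{remark}
No $\sigma$-algebra on $\Ac(\Omega)$ is named in \cite{ASK}, but the natural choices
agree with ours. The functionals \eqref{eq:sigma} are pointwise limits of
$L^2$-continuous ones (truncate $g$), and $L^2$-balls are measurable by Parseval's
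identity. By separability, ours is thus the Borel $\sigma$-algebra of the $L^2$
distance. It is also that of convergence in measure, since closed $L^2$-balls are
closed in this weaker topology by Fatou's lemma.
\end{remark}

\section{Preliminary Results}\label{sec:prelim}
All that we need about the PDE is the following form of Dirichlet's principle.

\begin{lemma}\label{lem:dir}
Let $a,b\in\Ac(\Omega)$. For each $F\in\Rb^L$, problem \eqref{eq:weak} has a unique
solution. Its Robin data are $U=-R(a,b)F$, where $R(a,b)$ is a symmetric
$L\times L$ matrix and
\begin{equation}\label{eq:dir}
F\cdot R(a,b)F=\max_{w=(v,V)\in\Hb}\bigl\{-2F\cdot V-B_{a,b}(w,w)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The symmetric form $B=B_{a,b}$ is bounded, by the trace inequality
$\|v\|_{L^2(\partial\Omega)}\le c\|v\|_{H^1}$. It is coercive, because its volume
term controls $\|v\|_{H^1}^2$ and
\[
|O_l|\,V_l^2\le2\int_{O_l}(v-V_l)^2\,dS+2c^2\|v\|_{H^1}^2 .
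\]
The Riesz representation theorem gives a unique solution $w_F=(u,U)$. It is linear
in $F$, so $U=-RF$ for some matrix $R$. By \eqref{eq:weak},
$B(w_{F'},w_F)=F'\cdot RF$, so $R$ is symmetric. Finally, for $w=(v,V)\in\Hb$,
\[
0\le B(w-w_F,w-w_F)=B(w,w)+2F\cdot V+F\cdot RF,
\]
with equality at $w=w_F$. This is \eqref{eq:dir}.
\end{proof}

\begin{corollary}\label{cor:G}
The map $\Gc:\Ac(\Omega)\times\Ac(\Omega)\to\Rb^{LJ}$ is measurable. For each $m>0$
it is bounded on the set of pairs with $a,b\ge m$.
\end{corollary}

\begin{proof}
The expression in braces in \eqref{eq:dir} is continuous in $w$, so its maximum
equals its supremum over a fixed countable dense subset of $\Hb$. For fixed $w$ it
is measurable in $(a,b)$, by \eqref{eq:sigma} with $g=|\nabla v|^2$ and $g=v^2$.
Hence $F\cdot R(a,b)F$ is measurable for every $F$. By polarization so are the
entries of $R(a,b)$, and therefore so is $\Gc$.

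If $a,b\ge m$, then $B_{a,b}(w,w)\ge B_{m,m}(w,w)$, and \eqref{eq:dir} gives
$0\le F\cdot R(a,b)F\le F\cdot R(m,m)F$. Thus $\|R(a,b)\|\le\|R(m,m)\|$ in the
operator norm.
\end{proof}

\section{Modeling a level-set prior}\label{sec:prior}
Fix positive values $a_1,\dots,a_M$ and $b_1,\dots,b_N$, and thresholds
\[
-\infty=c_0<c_1<\dots<c_M=\infty,\qquad -\infty=d_0<d_1<\dots<d_N=\infty .
\]
The outer thresholds are infinite so that the regions they define always cover
$\Omega$, as \cite{ASK} requires. Define step functions $h_1,h_2$ on $\Rb$ by
$h_1(t)=a_i$ for $c_{i-1}\le t<c_i$ and $h_2(t)=b_i$ for $d_{i-1}\le t<d_i$. Let
$X=C(\bar\Omega)\times C(\bar\Omega)$, with its Borel $\sigma$-algebra. The level-set
map is
\[
H(\theta)=(h_1\circ u_1,\;h_2\circ u_2),\qquad\theta=(u_1,u_2)\in X .
\]

\begin{lemma}\label{lem:H}
$H$ is a measurable map from $X$ into $\Ac(\Omega)\times\Ac(\Omega)$.
\end{lemma}

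\begin{proof}
It suffices to treat the first component. Given an open ball $K\subset\Omega$, let
$i$ be the least index for which the open set $K\cap\{u_1<c_i\}$ is non-empty. On
this set $c_{i-1}\le u_1<c_i$. The interiors of the regions
$\{c_{i-1}\le u_1<c_i\}$ therefore have dense union, and
$h_1\circ u_1\in\Ac(\Omega)$.

The evaluation $(u_1,x)\mapsto u_1(x)$ is continuous, so $h_1(u_1(x))$ is a bounded,
jointly measurable function of $(u_1,x)$. By Fubini's theorem,
$u_1\mapsto\int_\Omega h_1(u_1(x))g(x)\,dx$ is measurable for each $g\in L^1(\Omega)$.
\end{proof}

A \emph{level-set prior} is any Borel probability measure $\mu^0$ on $X$. It induces
the prior $H_*\mu^0=\mu^0\circ H^{-1}$ on the coefficients. The products of two
Gaussian measures used in \cite{ASK} are a special case.

\section{Likelihood and posterior update}\label{sec:post}
Put $G=\Gc\circ H$, so that \eqref{eq:data} becomes $y=G(\theta)+\eta$. By Corollary
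\ref{cor:G} and Lemma \ref{lem:H}, the map $G$ is Borel measurable and
\[
D:=\sup_{\theta,\theta'\in X}|G(\theta)-G(\theta')|_\Gamma<\infty .
\]
The potential and the normalizing factor are\footnote{The minus sign in $Z(y)$ is
missing from the displayed definition in \cite[Section 5]{ASK}, but is present in
the proof given there.}
\[
\Phi(\theta;y)=\frac12|y-G(\theta)|_\Gamma^2,\qquad
Z(y)=\int_Xe^{-\Phi(\theta;y)}\,\mu^0(d\theta).
\]
The Hellinger distance between probability measures $\mu,\mu'$ with densities
$p,p'$ relative to a measure $\lambda$ is given by
\[
|\mu-\mu'|_{\Hell}^2=\frac12\int\bigl(\sqrt p-\sqrt{p'}\bigr)^2d\lambda
=1-\int\sqrt{pp'}\,d\lambda .
\]
The theorem of \cite{ASK} is worded on $\Ac(\Omega)\times\Ac(\Omega)$, while its
density is written in terms of $(u_1,u_2)$. We prove the result on both spaces.

\begin{theorem}[Main Theorem]\label{thm:main}
In the setting of Sections \ref{sec:model} and \ref{sec:prior}, let
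$\theta\sim\mu^0$, where $\mu^0$ is any Borel probability measure on $X$.
\begin{enumerate}
\item[(i)] For every $y\in\Rb^{LJ}$ we have $0<Z(y)\le1$, and the probability
measures $\mu^y\ll\mu^0$ defined by
\begin{equation}\label{eq:bayes}
\frac{d\mu^y}{d\mu^0}(\theta)=\frac{1}{Z(y)}\,e^{-\Phi(\theta;y)}
\end{equation}
form a regular conditional distribution of $\theta$ given $y$.
\item[(ii)] For all $y,y'\in\Rb^{LJ}$,
\begin{equation}\label{eq:lip}
|\mu^y-\mu^{y'}|_{\Hell}\le\frac{D}{4\sqrt2}\,|y-y'|_\Gamma .
\end{equation}
\item[(iii)] The posterior of $(a,b)=H(\theta)$ on $\Ac(\Omega)\times\Ac(\Omega)$ is
$H_*\mu^y$. It has density $Z(y)^{-1}\exp(-\frac12|y-\Gc(a,b)|_\Gamma^2)$ with
respect to $H_*\mu^0$, and it satisfies the same estimate \eqref{eq:lip}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $e^{-\Phi}$ is jointly measurable with values in $(0,1]$, so
$0<Z(y)\le1$. Let $\kappa=\det(2\pi\Gamma)^{-1/2}$. For Borel sets $A\subset X$ and
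$E\subset\Rb^{LJ}$, independence of the noise and Fubini's theorem give
\[
\mathbb P\bigl(\theta\in A,\ G(\theta)+\eta\in E\bigr)
=\int_A\int_E\kappa\,e^{-\Phi(\theta;y)}\,dy\,\mu^0(d\theta)
=\int_E\mu^y(A)\,\kappa Z(y)\,dy ,
\]
and $y\mapsto\mu^y(A)$ is measurable. The case $A=X$ shows that $\kappa Z(y)\,dy$ is
the law of the data. The identity is then the defining property of the conditional
distribution.

(ii) Put $r=(d\mu^{y'}/d\mu^y)^{1/2}$ and $t=D|y-y'|_\Gamma/4$. In the quotient of
the two densities \eqref{eq:bayes} the terms $|G(\theta)|_\Gamma^2$ cancel, leaving
\[
\log r(\theta)=\tfrac12\langle y'-y,G(\theta)\rangle_\Gamma
+\text{a term independent of }\theta .
\]
So $\log r$ takes its values in an interval of length $2t$; that is,
$se^{-t}\le r\le se^t$ for some number $s>0$. Expanding
$(r-se^{-t})(se^t-r)\ge0$ gives
\[
2s\,r\cosh t\ge r^2+s^2 .
\]
Integrate against $\mu^y$. Since $\int r^2\,d\mu^y=1$ and $1+s^2\ge2s$, we obtain
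$\int r\,d\mu^y\ge1/\cosh t$. As $\cosh t\le e^{t^2/2}$, it follows that
\[
|\mu^y-\mu^{y'}|_{\Hell}^2=1-\int_X r\,d\mu^y\le1-\frac1{\cosh t}\le\frac{t^2}{2},
\]
which is \eqref{eq:lip}.

(iii) Taking for $A$ the preimages under $H$ of measurable sets in the proof of (i)
shows that $H_*\mu^y$ is the conditional law of $H(\theta)$. The density
\eqref{eq:bayes} is the composition of $H$ with the function stated in (iii), which
is measurable by Corollary \ref{cor:G}. By change of variables, that function is
the density of $H_*\mu^y$ with respect to $H_*\mu^0$, and the Hellinger integrals
on the two spaces are equal.
\end{proof}

\begin{remark}
The constant can be estimated from two homogeneous media. Let $a_-,b_-$ be the
smallest and $a_+,b_+$ the largest prescribed values, and put
$S=R(a_-,b_-)-R(a_+,b_+)$. By \eqref{eq:dir}, each $R(H(\theta))$ lies between
$R(a_+,b_+)$ and $R(a_-,b_-)$ as a quadratic form. The difference of two such
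matrices thus lies between $-S$ and $S$. For $\Gamma=\sigma^2I$ this gives
\[
D\le\frac{\|S\|}{\sigma}\Bigl(\sum_{j=1}^J|F^{(j)}|^2\Bigr)^{1/2}.
\]
\end{remark}

\begin{remark}
No smaller constant in \eqref{eq:lip} is valid for all Borel priors. Suppose $D>0$,
and let $\mu^0$ give mass $\frac12$ to each of two points $\theta,\theta'$ with
$\delta=|G(\theta)-G(\theta')|_\Gamma>0$. For $\varepsilon>0$ take
\[
y_\pm=\frac{G(\theta)+G(\theta')}{2}\pm\frac{\varepsilon}{2\delta}
\bigl(G(\theta)-G(\theta')\bigr),\qquad\tau=\frac{\varepsilon\delta}{4}.
\]
Then $|y_+-y_-|_\Gamma=\varepsilon$, and $\mu^{y_\pm}$ has weights
$(e^{\pm\tau},e^{\mp\tau})/(2\cosh\tau)$. Hence
$|\mu^{y_+}-\mu^{y_-}|_{\Hell}^2=1-1/\cosh\tau$, and the ratio of this distance to
$\varepsilon$ tends to $\delta/(4\sqrt2)$ as $\varepsilon\to0$. Finally, $\delta$ can
be taken arbitrarily close to $D$. We make no claim of optimality for a fixed
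Gaussian prior.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have derived the well-posedness theorem of \cite{ASK} from Dirichlet's
principle, Fubini's theorem and a quadratic inequality. For known positive
coefficient values and finitely many measurements with non-degenerate Gaussian
noise, the posterior exists and is globally Lipschitz in the data under every
level-set prior. This includes priors under which the two level-set functions are
dependent, non-Gaussian, or equal to a threshold on a set of positive area. The
continuity results of \cite{ASK,DS,ILS}, which we do not reprove, remain of interest
for questions of approximation, but the well-posedness theorem does not require
them.

\end{document}
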